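# Disjoint Cycles and the Counting Limit of Directed Simplicial Neural Networks on Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed Simplicial Neural Networks (Dir-SNNs) pass messages between the transitive cliques of a digraph and are strictly more expressive than directed graph neural networks. We determine how far this advantage extends for counting subtournaments of a tournament. A motif with distinct vertex labels can be counted on all labeled tournaments if and only if it has no two vertex-disjoint directed cycles. For a countable such motif on $k\ge2$ vertices, simplices of dimension $k-1$ are necessary and sufficient. On unlabeled tournaments, Dir-SNNs count every motif with at most six vertices, fail on one with seven, and count only $2^{\Theta(k)}$ of the $2^{\Theta(k^2)}$ motifs with $k$ vertices. Finally, we construct two unlabeled tournaments that the two-dimensional Weisfeiler–Leman test distinguishes and no Dir-SNN does. The impossibility results hold for every depth, width, simplex dimension and choice of directed adjacencies.

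## I. Introduction

A topological neural network inherits its view of a graph from the lifting that turns the graph into a complex. The directed flag lifting makes a specific choice: a clique becomes a simplex only if it can be ordered consistently with its arcs. Lecha et al. [1] built Dir-SNNs on this lifting and proved them strictly more expressive than directed graph neural networks (Dir-GNNs). This leaves open what they can learn about the cliques that the lifting discards.

Tournaments isolate this question. Every vertex set of a tournament is a clique, so only the directions of its arcs can prevent it from being a simplex. We show that Dir-SNNs recover some of the discarded cliques by cancellation, and we find where this recovery stops.

**Related Works.** Dir-SNNs extend the simplicial networks of [2] and were generalized in [3]. These works prove strict separations from earlier architectures. Motif counting is a finer measure of expressivity [4], and it is well understood for the Weisfeiler–Leman (WL) hierarchy on undirected graphs [5], [6]. Refinement on tuples and on triangles has been related to homomorphism counts from acyclic structures [7] and from chordal graphs of treewidth two [8]. Covering spaces give lower bounds for topological message passing [9].

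Grohe and Neuen [11] adapt the Cai–Fürer–Immerman (CFI) construction [10] to $\mathbb Z_3$ and obtain tournaments of linear WL dimension. They credit an earlier such bound to Dawar and Kopczyński. Yuster [12] and Döring et al. [13] study the computational complexity of counting subtournaments. Linear identities between counts, and encodings by arc reversal, are familiar tools in that line of work.

**Current Gaps.** The standard counterexamples for simplicial message passing exploit missing edges. For instance, a directed 9-cycle and three directed 3-cycles look alike to a Dir-SNN. Such examples say nothing about tournaments. Lower bounds for a fixed WL dimension do not settle the question either, since a Dir-SNN may use arbitrarily large simplices. To our knowledge, neither the countable motifs nor the comparison with two-dimensional WL was known on tournaments.

**Contribution.** All motifs and all inputs below are tournaments.

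- ***C1.*** We prove an **exact classification** for motifs with distinct labels. The only obstruction to counting is a pair of disjoint directed cycles. We also determine the dimension required.
- ***C2.*** Without labels, we show that **six is the largest size up to which all motifs are counted**. Every counted motif is a simplex plus a bounded number of vertices.
- ***C3.*** We show that **unbounded simplex dimension does not subsume two-dimensional WL**, even on unlabeled tournaments.

## II. Background

**Tournaments and Their Complexes.** A tournament has exactly one arc between any two distinct vertices. A *cyclic triangle* is a directed 3-cycle. The vertex set of any directed cycle in a tournament contains a cyclic triangle, so a tournament has $t$ disjoint directed cycles exactly when it has $t$ disjoint cyclic triangles. Disjoint always means vertex-disjoint. We write $A\Rightarrow B$ if all arcs between $A$ and $B$ point to $B$.

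The simplices of the directed flag complex are the vertex sets without a cyclic triangle. We list a simplex as $\sigma=(\sigma_1,\dots,\sigma_m)$, with $\sigma_i\to\sigma_j$ for $i<j$. It has size $m$ and dimension $m-1$. For $I\subseteq[m]$, the face in positions $I$ is $\sigma_I$. The face map $d_i$ deletes position $i$.

Vertices carry labels, and the input feature of a simplex is a function of its tuple of labels. *Unlabeled* means that all labels are equal.

**Dir-SNNs.** Let $\sigma,\tau$ have the same dimension. Following [1], they are *lower $(r,i,j)$-adjacent* if some simplex $\kappa$ of dimension $\dim\sigma-r$ lies in both $d_i\sigma$ and $d_j\tau$. They are *upper $(r,i,j)$-adjacent* if some $\kappa$ of dimension $\dim\sigma+r$ satisfies $\sigma\subseteq d_i\kappa$ and $\tau\subseteq d_j\kappa$. We call $\kappa$ a *witness*.

A layer updates the feature of $\sigma$ from the multisets of messages it receives along these adjacencies, from its facets, and from the simplices of which it is a facet. A message may depend on the features of both simplices and on the multiset of features of their witnesses. The output is a function of the multiset of final features. All functions are arbitrary. Our results hold whether or not boundary and coboundary messages may depend on the index of the face map. A Dir-SNN *of dimension $N$* runs on the $N$-skeleton.

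**Motif Counts.** A *motif* is a labeled tournament $F$. Let $\mathrm{emb}(F,T)$ be the number of injective maps from $F$ to $T$ that preserve arcs and labels. As in [4], Dir-SNNs *count* $F$ if any two tournaments with different values of $\mathrm{emb}(F,\cdot)$ are distinguished by some Dir-SNN. Unless a dimension is specified, it may depend on the two tournaments. For an unlabeled motif, the inputs are unlabeled too.

## III. The Counting Power of Dir-SNNs

**Motivation.** Suppose that deleting two vertices $y,z$ from a motif leaves a simplex. If we ignore the arc $yz$, then $y$ and $z$ can be counted independently around that simplex. In a tournament, the result is the sum of the counts of two motifs that differ only in $yz$. Chains of such identities can connect a cyclic motif to a transitive one. Our first theorem says exactly when the count can be recovered, by this or any other means.

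***Theorem 1.*** *Let $F$ be a motif with $k\ge2$ vertices.*

*(a) If $F$ has no two disjoint directed cycles, then Dir-SNNs of dimension $k-1$ count $F$ on tournaments.*

*(b) If $F$ has distinct labels and two disjoint directed cycles, then there are labeled tournaments $T_0,T_1$ on $k+48$ vertices that no Dir-SNN of any dimension distinguishes, with $\mathrm{emb}(F,T_0)=81$ and $\mathrm{emb}(F,T_1)=0$.*

*(c) If $F$ has distinct labels, then Dir-SNNs of dimension at most $k-2$ do not count $F$.*

***Proof.*** See Appendix.

**Unlabeled Motifs.** The expressivity experiment of [1] uses constant features. In that setting, isomorphisms between motifs create extra identities. They help, but only up to a bounded number of disjoint cycles.

***Theorem 2.*** *On unlabeled tournaments, the following hold.*

*(a) Dir-SNNs of dimension 5 count every motif with at most six vertices.*

*(b) Dir-SNNs do not count the seven-vertex motif formed by cyclic triangles $A,B$ and a vertex $w$ with $A\Rightarrow w\Rightarrow B$ and $A\Rightarrow B$.*

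*(c) Dir-SNNs count no motif with 722 disjoint directed cycles. The number of isomorphism types of $k$-vertex motifs that they count is $2^{\Theta(k)}$.*

***Proof.*** See Appendix.

***Remark.*** For Dir-GNNs, the threshold corresponding to (a) is three. Out-degrees determine both three-vertex counts. On the other hand, the circulant tournaments on $\mathbb Z_7$ with steps $\{1,2,3\}$ and $\{1,2,4\}$ are regular, hence indistinguishable by Dir-GNNs, and only the first has four vertices forming a simplex.

**Comparison with Pair Refinement.** By 2-WL we mean the classical refinement of ordered pairs, which updates the color of $(u,v)$ using the multiset, over all $w$, of the pairs of colors of $(u,w)$ and $(w,v)$. Let $c(u,v)$ be the number of common out-neighbors of $u$ and $v$, and put
$$h(T)=\sum_{u,v,w\in V(T)}\big(c(u,v)\,c(v,w)\,c(w,u)\big)^3 .$$
One round of 2-WL determines $c$, and a second determines $h$.

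***Theorem 3.*** *There are unlabeled tournaments $T_0,T_1$ on 756 vertices with $h(T_0)\ne h(T_1)$ that no Dir-SNN of any dimension distinguishes.*

***Proof.*** See Appendix.

## IV. Explicit Examples

**Construction.** All our examples come from one CFI-type construction [10], taken over $\mathbb Z_3$ as in [11]. Let $G$ be a tournament on $V$. Let $H$ be a nonempty set of its arcs whose underlying graph is connected, with vertex set $U$. Write $H(v)$ for the set of arcs of $H$ incident to $v$. For an assignment $\varphi$ of elements of $\mathbb Z_3$ to arcs of $H$, let $\partial\varphi(v)$ be the sum on the arcs leaving $v$ minus the sum on the arcs entering $v$.

Put $b_0=0$, and let $b_1:V\to\mathbb Z_3$ be the indicator of one vertex of $U$. For $\varepsilon\in\{0,1\}$, the tournament $T_\varepsilon$ has vertices
$$(v,x),\qquad v\in V,\quad x\in\mathbb Z_3^{H(v)},\quad \partial x(v)=b_\varepsilon(v).$$
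Those with first coordinate $v$ form the *fiber* of $v$ and have label $v$. The fiber has $3^{|H(v)|-1}$ elements if $v\in U$, and one element otherwise. The arcs are as follows.

- If $u\to v$ in $G$, then $(u,x)\to(v,x')$, unless $uv\in H$ and $x_{uv}\ne x'_{uv}$. In that case the arc is reversed.
- Inside a fiber, $(v,x)\to(v,x')$ if the first nonzero coordinate of $x'-x$ is 1, for a fixed order of $H$.

| Use | Cyclic triangles required in $G$ | Arcs in $H$ | Order of $T_\varepsilon$ |
|---|---|---|---|
| Theorems 1(b), 2(b), 2(c) | disjoint $A,B$ | the nine arcs between $A$ and $B$ | $k+48$ |
| Theorem 1(c) | none | all arcs | $k\,3^{k-2}$ |
| Theorem 3 | disjoint $\{a_0,a_1,a_2\},B_0,B_1,B_2$ | $a_i\Rightarrow B_j$ for $i\ne j$ | $756$ |

*Table I. The three instances. The tournament $G$ has $k$ vertices in the first two rows and 12 in the last.*

**Discussion.** The two tournaments differ in one equation, and this discrepancy can be moved along any path of $H$. The new ingredient is the placement of cyclic triangles outside $H$. No simplex meets all three fibers of such a triangle. In the first and last rows, the fibers missed by a simplex therefore always leave a connected region in which to hide the discrepancy, however large the simplex is.

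## V. Conclusions

On tournaments, Dir-SNNs count many motifs that are not simplices. For distinctly labeled motifs they stop exactly at two disjoint cycles, and no increase in depth, dimension or number of adjacencies moves this boundary. Crossing it requires a different lifting or different operations. In particular, we make no claim about the full relation algebra of [3]. For unlabeled motifs, we have not optimized the constant 722, and an exact classification remains open.

## Appendix

We first replace networks by an equivalence relation on simplices. We then derive the counting identities, analyze the construction, and prove the three theorems. The one external result needed is Thomassen's theorem [14]: *every digraph of minimum out-degree at least three has two disjoint directed cycles.*

### A. Stable Equivalences

Take the disjoint union of the $N$-skeleta of two tournaments $T_0,T_1$, and add an empty simplex to each. An equivalence relation on these simplices is *stable* if the two empty simplices are equivalent and $\sigma\sim\sigma'$ implies:

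- **(S1)** $\sigma$ and $\sigma'$ have the same size and the same tuple of labels.
- **(S2)** $\sigma_I\sim\sigma'_I$ for every set of positions $I$.
- **(S3)** For every class $C$ and set of positions $J$, equally many $\tau\in C$ satisfy $\tau_J=\sigma$ as satisfy $\tau_J=\sigma'$.

Applied to the empty simplices, (S3) says that each class has equally many members in $T_0$ and $T_1$. The following lemma is the correspondence between networks and color refinement from [1], extended from $r=1$ to all adjacencies.

**Lemma 1.** *A stable equivalence exists if and only if no Dir-SNN of dimension $N$ distinguishes $T_0$ and $T_1$.*

*Proof.* Given a stable equivalence, we show by induction on the layers that features are constant on classes. The outputs then agree. Input features are covered by (S1), and boundary and coboundary messages by (S2) and (S3).

For lower adjacencies, define the *overlap* of $\sigma$ and $\tau$ as $\{(p,q):\sigma_p=\tau_q\}$. It is an order-preserving partial matching of positions. It contains the order-preserving matching from $I$ to $J$ exactly when $\tau_J=\sigma_I$. By (S2) and (S3), the number of such $\tau$ in a class $C$ depends only on the class of $\sigma$. By inclusion–exclusion, so does the number of $\tau\in C$ with any prescribed exact overlap. The overlap determines both adjacency and the positions of all witnesses in $\sigma$. Hence the multisets of messages agree.

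If $\tau$ is upper adjacent to $\sigma$, then $\rho=\sigma\cup\tau$ is a simplex. Thus $\tau$ is specified by $\rho$ and by sets $I,J$ covering its positions, with $\rho_I=\sigma$ and $\rho_J=\tau$. Fix $I$, $J$ and the class of $\rho$. By (S3), the number of choices of $\rho$ depends only on the class of $\sigma$. The fixed data determine the class of $\tau$. They also determine how many simplices $\kappa$ of each class contain $\rho$ in each set of positions. Whether $\kappa$ is a witness depends only on its size and these positions, so the messages again agree.

Conversely, suppose no network distinguishes the pair. Choose all functions injective on the finitely many arguments that occur, and run layers until the partition by features stabilizes. A simplex $\sigma$ of positive dimension is lower $(1,i,i)$-adjacent to itself, and every witness for this adjacency is $d_i\sigma$. For any $\sigma$ and any $j\ne i$, the simplices $\kappa$ with $d_i\kappa=\sigma$ correspond bijectively, as witnesses, to the upper $(1,i,j)$-neighbors of $\sigma$.

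The class of $\sigma$ therefore determines the class of each $d_i\sigma$ and the multiset of classes in each $d_i^{-1}(\sigma)$. Deleting or inserting one position at a time gives (S2) and (S3) for nonempty simplices. Equality of the outputs gives (S3) for the empty ones. ∎

### B. Counting Identities

Fix a stable equivalence on the $N$-skeleta. Call a real function on simplices *invariant* if it is constant on classes. Invariants include label indicators and are closed under linear combinations and products. By (S2) and (S3), if $g$ is invariant, so are
$$\sigma\mapsto g(\sigma_I)\qquad\text{and}\qquad \sigma\mapsto\sum_{\tau:\,\tau_J=\sigma}g(\tau),$$
where $\tau$ ranges over simplices of a fixed size. An invariant has the same total on $T_0$ and $T_1$.

Let $\sigma$ have size $m$. The *type* of a vertex $y\notin\sigma$ is the word $\alpha\in\{0,1\}^m$ with $\alpha_i=1$ exactly when $y\to\sigma_i$. An *inversion* of $\alpha$ is a pair of positions $i<j$ with $\alpha_i=1$ and $\alpha_j=0$. Equivalently, $y,\sigma_i,\sigma_j$ form a cyclic triangle.

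The word is *monotone on $I$* if $I$ contains no inversion. In that case, adding $y$ to $\sigma_I$ gives a simplex $\sigma_I+y$. A word that is monotone on $I$ can be made monotone everywhere by changing letters outside $I$. We write $\alpha^i$ for $\alpha$ with letter $i$ flipped.

**Lemma 2.** *Let $m\le N$, let $\alpha\in\{0,1\}^m$ be monotone on $I$, and let $g$ be invariant. Then*
$$\sigma\mapsto\sum_{y\text{ of type }\alpha}g(\sigma_I+y)$$
*is invariant on simplices of size $m$.*

*Proof.* We prove this for partial words $\alpha\in\{0,1\}^L$ with $I\subseteq L\subseteq[m]$, by induction on $|L|$. Let $S(\alpha)$ be the sum over those $y\notin\sigma$ whose type restricts to $\alpha$.

Suppose first that $\alpha$ is monotone on $L$, which includes the base case $L=I$. The vertices $y\notin\sigma_L$ with the prescribed arcs correspond to the simplices obtained by inserting a vertex into $\sigma_L$ at one fixed position. The sum over them is therefore invariant. To obtain $S(\alpha)$, we subtract the terms with $y\in\sigma$. These are values of $g$ on faces of $\sigma$ whose positions depend only on $\alpha$ and $I$, so they are invariant too.

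In general, for $i\in L\setminus I$,
$$S(\alpha)+S(\alpha^i)=S(\alpha|_{L\setminus\{i\}}),$$
and the right side is invariant by induction. Flips in $L\setminus I$ lead from $\alpha$ to a monotone word, which proves the claim. ∎

Put $\Delta(F)=\mathrm{emb}(F,T_0)-\mathrm{emb}(F,T_1)$. Let $F(\alpha,\beta)$ consist of a simplex of size $m$, a vertex $y$ of type $\alpha$, a vertex $z$ of type $\beta$, and the arc $y\to z$. We fix the labels of these $m+2$ vertices and write $D(\alpha,\beta)=\Delta(F(\alpha,\beta))$.

**Lemma 3.** *Let $m+1\le N$.*

*(a) If $\alpha$ is monotone on $I$ and $\gamma\in\{0,1\}^I$, then $\sum_{\beta:\,\beta|_I=\gamma}D(\alpha,\beta)=0$. The same holds with the two arguments of $D$ exchanged.*

*(b) Reversing the arc $yz$ of $F(\alpha,\beta)$ changes the sign of $\Delta$.*

*Proof.* (a) The position of $y$ in $\sigma_I+y$ is fixed by $\alpha$. Let $g(\sigma_I+y)$ be zero if $y$ has the wrong label. Otherwise, let it count the correctly labeled vertices $z\notin\sigma_I+y$ that have type $\gamma$ on $\sigma_I$ and satisfy $y\to z$. Lemma 2, applied with the empty set of positions and a label indicator, shows that $g$ is invariant. A second application shows that the sum of $g(\sigma_I+y)$ over all $y$ of type $\alpha$ is invariant.

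This sum also counts pairs with $z=\sigma_i$ for some $i\notin I$. Whether such a pair has the required arcs depends only on $i,\alpha,\gamma$. Each admissible $i$ therefore contributes a label indicator of $\sigma_i$ times the number of correctly labeled $y$ of type $\alpha$, which is invariant. Subtract these contributions and sum over all correctly labeled $\sigma$. The result is $\sum_{\beta|_I=\gamma}\mathrm{emb}(F(\alpha,\beta),T_\varepsilon)$, so this number does not depend on $\varepsilon$. The same argument works with $z\to y$, which gives the exchanged statement.

(b) For each $\sigma$, consider the pairs of distinct vertices $y,z$ with the prescribed types and labels. Their number is a product of two invariants, minus one of them if the two prescriptions coincide. Summing over correctly labeled $\sigma$ gives the sum of the two embedding counts. ∎

Call a position a *center* of a word if it lies in every inversion. Taking $I=[m]$ and $I=[m]\setminus\{i\}$ in Lemma 3(a) gives two rules.

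- **(R0)** $D(\alpha,\beta)=0$ if either word is monotone.
- **(R1)** If $i$ is a center of one word, flipping letter $i$ of the other changes the sign of $D$.

To apply them, we need to write a motif in the form $F(\alpha,\beta)$. In a general digraph without two disjoint cycles, three vertices suffice to meet all cycles [15]. For tournaments we need two, and we include a proof.

**Lemma 4.** *If a tournament has no two disjoint cyclic triangles, then some set of at most two vertices meets all its cyclic triangles.*

*Proof.* In this proof, triangle means cyclic triangle. Suppose no such set exists, and delete all vertices that lie in no triangle. If a vertex $v$ has only one out-neighbor $u$, choose a triangle $vuw$. Every triangle meets it, and every triangle through $v$ contains $u$. Then $\{u,w\}$ meets all triangles, a contradiction.

Thus all out-degrees are at least two. By Thomassen's theorem, some vertex $v$ has exactly two out-neighbors $p,q$, say with $p\to q$. Some triangle $C$ avoids $p$ and $q$, and hence also $v$.

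Let $P=N^+(p)\setminus\{q\}$ and $Q=N^+(q)$, so that $|P|\ge1$ and $|Q|\ge2$. The triples $vpc$ for $c\in P$ and $vqc$ for $c\in Q$ are triangles. They all meet $C$, so $P,Q\subseteq C$.

If $P\ne C$, write $C$ as $c_0\to c_1\to c_2\to c_0$ with $c_0\in P$ and $c_1\notin P$. The triangle $pc_0c_1$ meets $vqc$ for each $c\in Q$, so $Q=\{c_0,c_1\}$. Then $qc_1c_2$ and $vpc_0$ are disjoint triangles, a contradiction.

Hence $P=C$. A triangle avoiding $v$ and $p$ meets all three triangles $vpc$, so it equals $C$. Now consider a triangle $p\to x\to u\to p$ avoiding $v$. We have $u\notin C\cup\{q\}$. Since $Q\subseteq C$, this forces $x\ne q$, so $x\in C$. The triangle is then disjoint from $vqc$ for $c\in Q\setminus\{x\}$, which is impossible.

So $C$ is the only triangle avoiding $v$. The vertex $v$ and any vertex of $C$ meet all triangles, a contradiction. ∎

### C. Analysis of the Construction

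Let $T_0,T_1$ be as in Section IV. The *support* of a simplex is the set of $v\in V$ whose fibers it meets. For $Y\subseteq V$, let $T_\varepsilon[Y]$ be the subtournament on the fibers of $Y$. Connectivity refers to the underlying graph of $H$. We use two facts.

- **(F1)** If $\varphi\in\mathbb Z_3^H$ satisfies $\partial\varphi=b_{\varepsilon'}-b_\varepsilon$ on $Y$, then the translation $(v,x)\mapsto(v,x+\varphi|_{H(v)})$ is an isomorphism $T_\varepsilon[Y]\to T_{\varepsilon'}[Y]$. Indeed, both rules defining the arcs depend only on differences.
- **(F2)** If $R\subseteq U$ is connected and $w\in R$, then any prescribed values of $\partial\psi$ on $R\setminus\{w\}$ are attained by some $\psi$ supported on arcs inside $R$. To find it, work from the leaves of a spanning tree toward $w$.

In particular, there is a fiber-preserving isomorphism $T_0[Y]\cong T_1[Y]$ whenever $U\not\subseteq Y$. The next lemma uses a haven in the sense of Seymour and Thomas [16], with supports of simplices in place of sets of bounded size.

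**Lemma 5.** *Let $\mathcal S$ be a family of subsets of $V$ containing all supports in both $N$-skeleta, including the empty set. Suppose each $Y\in\mathcal S$ is assigned a nonempty connected set $R(Y)\subseteq U\setminus Y$, with $R(Y')\subseteq R(Y)$ whenever $Y\subseteq Y'$. Then, for every $W\subseteq V$, no Dir-SNN of dimension $N$ distinguishes $T_0[W]$ from $T_1[W]$, with or without labels.*

*Proof.* Let $\sigma$ in $T_\varepsilon$ and $\sigma'$ in $T_{\varepsilon'}$ have the same support $Y$. Declare them equivalent if $\sigma'$ is the translate of $\sigma$ by some $\varphi$ satisfying
$$\partial\varphi=b_{\varepsilon'}-b_\varepsilon\quad\text{outside }R(Y).$$
Adding and negating translations shows that this is an equivalence relation. The empty simplices are equivalent by (F2), with $R=U$ and $w\in R(\emptyset)$. Condition (S1) is immediate. Condition (S2) holds because passing to a face can only enlarge $R(Y)$.

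For (S3), let $C$ be a class with support $Y'$. We may assume $Y\subseteq Y'$, since otherwise both counts vanish. Choose $w\in R(Y')\subseteq R(Y)$. By (F2), we can alter $\varphi$ inside $R(Y)$ so that $\partial\varphi=b_{\varepsilon'}-b_\varepsilon$ everywhere except possibly at $w$. No altered arc is incident to $Y$, so the translation still sends $\sigma$ to $\sigma'$. By (F1), it is an isomorphism $T_\varepsilon[Y']\to T_{\varepsilon'}[Y']$. It sends each simplex with support $Y'$ to an equivalent one, and so gives the bijection required by (S3).

Equivalent simplices have equal supports, so the relation remains stable on restriction to $W$. It also remains stable when labels are erased. Apply Lemma 1. ∎

The hypothesis of Lemma 5 holds in each row of Table I.

1. *First row, every $N$.* Let $\mathcal S$ consist of the sets containing neither $A$ nor $B$. It contains all supports, because the arcs of $A$ and $B$ are outside $H$. The set $R(Y)=(A\cup B)\setminus Y$ induces a complete bipartite graph with two nonempty sides.
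2. *Second row, $N\le k-2$.* Let $\mathcal S$ consist of the proper subsets of $V$, and put $R(Y)=V\setminus Y$.
3. *Third row, every $N$.* Let $\mathcal S$ consist of the sets containing none of the four triangles. Any two vertices $a_i,a_j\notin Y$ have a common neighbor in $B_l\setminus Y$, where $l$ is the third index. Let $R(Y)$ be the component of $H-Y$ containing all remaining $a_i$. If $Y\subseteq Y'$, then $R(Y')$ is connected in $H-Y$ and contains some $a_i$, so it lies in $R(Y)$.

A *transversal* chooses one vertex $(v,x^v)$ from each fiber. Its *defect* is the set $M$ of arcs $uv\in H$ with $x^u_{uv}\ne x^v_{uv}$. It induces a copy of $G_M$, the tournament obtained from $G$ by reversing $M$. Let $n_\varepsilon(M)$ be the number of transversals of $T_\varepsilon$ with defect $M$.

**Lemma 6.** *We have $n_1(\emptyset)=0$ and, for every $M\subseteq H$,*
$$n_0(M)-n_1(M)=(-1)^{|M|}\,3^{|H|-|U|+1}.$$

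*Proof.* Transversals with empty defect are the solutions of $\partial\varphi=b_\varepsilon$. The values of $\partial\varphi$ sum to zero, so there are none for $\varepsilon=1$. By (F2), the map $\partial$ has rank $|U|-1$. This proves the formula for $M=\emptyset$.

Given $e\in H$ with an endpoint $u$, choose $\varphi$ with $\partial\varphi=b_1$ outside $u$. Translate a transversal of $T_0$ by $\varphi$, and then shift its coordinate $x^u_e$ by the constant that corrects the equation at $u$. This is a bijection onto the transversals of $T_1$ that preserves the defect outside $e$. Hence the values of $n_0-n_1$ at $M$ and $M\cup\{e\}$ sum to zero whenever $e\notin M$. Induction on $|M|$ finishes the proof. ∎

**Lemma 7.** *Suppose Dir-SNNs count an unlabeled $k$-vertex motif $F$. Let $G$ be any $k$-vertex tournament with disjoint cyclic triangles $A,B$, and let $H$ be the nine arcs between them. Then*
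$$\sum_{M\subseteq H:\ G_M\cong F}(-1)^{|M|}=0.$$

*Proof.* By Lemma 5, the tournaments $T_0[W]$ and $T_1[W]$ contain equally many copies of $F$ for every $W\subseteq V$. By inclusion–exclusion over $W$, equally many copies meet all $k$ fibers. These copies are the transversals whose defect satisfies $G_M\cong F$. Apply Lemma 6. ∎

### D. Proof of Theorem 1

For (b) and (c), take $G=F$ in the first and second rows of Table I, identifying each vertex with its label. The embeddings of $F$ are exactly the transversals with empty defect. Lemmas 5 and 6 give both claims. In the first row, the count in $T_0$ is $3^{9-6+1}=81$.

For (a), fix a stable equivalence on the $N$-skeleta of two tournaments, with $N\ge k-1$. By Lemma 4, $F=F(\alpha,\beta)$ with $m=k-2$. Since $F$ has no two disjoint cyclic triangles, every inversion of $\alpha$ meets every inversion of $\beta$. We show that this condition implies $D(\alpha,\beta)=0$. The argument is symmetric in the two words, and by (R0) we may assume that both have an inversion.

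*1) One word has exactly one inversion $\{p,q\}$.* Both $p$ and $q$ are centers of this word. The other word is monotone outside $\{p,q\}$, so flips at $p$ and $q$ can make it monotone. Rules (R1) and (R0) apply.

*2) Both words have at least two inversions.* We first show that one of them has a center. The inversions of a word form a bipartite graph, so a word without a center has two disjoint inversions. If this holds for both words, the four inversions lie on the same four positions. On those positions, each word reads $1100$ or $1010$. If one reads $1100$, its middle inversion is disjoint from the outer inversion of the other. If both read $1010$, the first pair of one is disjoint from the last pair of the other. Both cases contradict the intersection condition.

So assume that $\alpha$ has a center $i$. If $\beta$ is monotone outside $i$, apply (R1) and (R0). Otherwise, let $p<q$ be an inversion of $\beta$ avoiding $i$. It meets every inversion of $\alpha$, so those are exactly $\{i,p\}$ and $\{i,q\}$. Consequently $\{p,q\}$ is the only inversion of $\beta$ avoiding $i$.

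The positions $p,q$ are both to the right of $i$ if $\alpha_i=1$, and both to its left if $\alpha_i=0$. Outside position $i$, the word $\beta$ has only zeros before $p$ and only ones after $q$. Using (R1), set $\beta_i=0$ if $i<p$, and $\beta_i=1$ if $i>q$. Now $\{p,q\}$ is the only inversion of $\beta$, and case 1 applies. ∎

### E. Proof of Theorem 2

**Part (a).** Fix a stable equivalence on the 5-skeleta of two unlabeled tournaments. They have the same order $n$. Motifs with two to five vertices are covered by the proof of Theorem 1(a). For six vertices, take $m=4$. As there are no labels, Lemma 3(b) gives
$$D(\beta,\alpha)=-D(\alpha,\beta).$$
We first show that $D=0$, and then treat the motifs not of the form $F(\alpha,\beta)$.

*1) An odd sequence of reversals.* Start from $A\Rightarrow B$, where $A$ is $a_0\to a_1\to a_2\to a_0$ and $B$ is another cyclic triangle. One at a time, reverse the three arcs from $a_0$ to $B$, then those from $a_1$, and then those from $a_2$.

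At each step, deleting the endpoints of the reversed arc leaves a simplex. If $b\to b'$ are the remaining vertices of $B$, its order in the three phases is
$$(a_1,a_2,b,b'),\qquad(a_2,b,b',a_0),\qquad(b,b',a_0,a_1).$$
Each step therefore changes the sign of $\Delta$, by Lemma 3(b). After nine steps we reach $B\Rightarrow A$, which is isomorphic to the starting motif. So $\Delta$ vanishes along the whole sequence.

Read the motifs after zero, one and three steps along the simplices $(a_1,a_2,b,b')$, $(a_2,b,a_0,b')$ and $(a_2,b,b',a_0)$, where $a_0b$ is the first arc reversed. This gives
$$D(1011,0010)=D(1101,0100)=D(1110,0101)=0.\tag{1}$$

*2) Words with at most one inversion.* The words with exactly one inversion are $1011$, $0010$ and $0101$. Let $\alpha$ be one of them. By (R1), $|D(\alpha,\beta)|$ depends only on the two letters of $\beta$ outside that inversion. If these letters are monotone, the value is zero by (R0). If they read $10$, it is zero by (1) and antisymmetry. Thus $D$ vanishes whenever either word has at most one inversion.

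*3) The other words.* These are
$$1001,\ 1101,\ 0100,\ 0110,\ 1000,\ 1010,\ 1100,\ 1110.$$
For any $\alpha$, the function $f=D(\alpha,\cdot)$ is supported on them. Apply Lemma 3(a) with $|I|=1$ to the conditions $\beta_4=1$, $\beta_1=0$, $\beta_2=0$, $\beta_3=1$ and $\beta_3=0$ in turn. We obtain
$$\begin{aligned}
f(1101)&=-f(1001),\\
f(0100)&=-f(0110),\\
f(1010)&=-f(1001)-f(1000),\\
f(1110)&=-f(0110)-f(1010),\\
f(1100)&=-f(0100)-f(1000).
\end{aligned}$$
By antisymmetry, the same relations hold in the first argument. It therefore suffices to check the three pairs of distinct words from $\{1001,0110,1000\}$.

The first two relations and (1) give $D(1001,0110)=D(1101,0100)=0$. Position 4 is a center of $0110$, so $D(0110,1000)=-D(0110,1001)=0$. Position 1 is a center of $1001$, so $D(1001,1000)=-D(1001,0000)=0$. Hence $D=0$.

*4) The remaining motif.* We have covered all six-vertex motifs containing a simplex of size four. It is a classical fact that there is only one other isomorphism type, and we recall the argument.

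In such a tournament, every in- or out-neighborhood has at most three vertices, and is cyclic if it has three. Choose $v$ with three out-neighbors, forming a triangle $C$, and with in-neighbors $p\to q$. Each of $p,q$ has at most one out-neighbor in $C$, since two would give a simplex of size four with $v$. As $q$ has in-degree at most three, it has exactly one, say $c_0$. Write $C$ as $c_0\to c_1\to c_2\to c_0$. The in-neighbors $p,c_1,c_2$ of $q$ form a cyclic triangle, so $c_2\to p\to c_1$. Then $c_0\to p$, and all arcs are determined.

The numbers of six-vertex subsets of each isomorphism type sum to $\binom n6$. So the count of this last type agrees as well.

**Part (b).** The motif $F$ has exactly two cyclic triangles. Reversing an arc $ab$ from $A$ to $B$ creates a third one, $a\to w\to b\to a$. Thus $F_M\cong F$ only for $M=\emptyset$. The sum in Lemma 7, with $G=F$, equals 1, so $F$ is not counted.

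**Part (c).** Suppose a counted motif $F$ has disjoint cyclic triangles $A,B_1,\dots,B_{721}$. We consider copies of $F$ obtained by reversing arcs at $A$. Lemma 7 will force the total out-degree of $A$ to vary widely among these copies, while the degree sequence of $F$ will prevent this.

*1) Selecting triangles.* For an integer $s$, let $\delta(s)$ be its distance from the set of out-degrees of the vertices of $A$ in $F$. Consider the four bands
$$\{s:3r+1\le\delta(s)\le3r+3\},\qquad r=0,1,2,3.$$
The three out-degrees of each $B_j$ miss at least one band. After renumbering, $B_1,\dots,B_t$ miss the same band, where $t=181$.

Let $Z=A\cup B_1\cup\dots\cup B_t$, and let $\Sigma$ be the set of out-degrees in $F$ of the vertices of $Z$. Split $\Sigma$ into *clusters* by cutting between consecutive elements that differ by at least 4.

Between consecutive elements of a cluster, $\delta$ changes by at most 3, so it cannot cross the missed band. Hence $\delta\le9$ throughout any cluster containing an out-degree of a vertex of $A$. Such a cluster is covered by three intervals of length 18 and has gaps of at most 3. Its diameter is therefore at most $3\cdot18+2\cdot3=60$.

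Let $\mathcal F$ be the set of tournaments on $V(F)$ that are isomorphic to $F$ and differ from it only on arcs between $A$ and $Z\setminus A$. For $G\in\mathcal F$, let $e_j(G)$ be the number of arcs from $A$ to $B_j$, and put $e(G)=\sum_{j\le t}e_j(G)$. Up to an additive constant, $e(G)$ is the sum of the out-degrees of $A$ in $G$.

*2) The values of $e$ differ by at most 180.* In any $G\in\mathcal F$, the out-degrees outside $Z$ are unchanged. Since $G\cong F$, the multiset of out-degrees on $Z$ is unchanged too. The out-degree of each vertex of $Z\setminus A$ changes by at most 3 and remains in $\Sigma$, so it stays in its cluster. The three vertices of $A$ must then occupy the same multiset of clusters as in $F$. Their out-degree sum thus lies in a fixed interval of length at most $3\cdot60=180$.

*3) Two values of $e$ differ by at least 181.* Define
$$Q(x_1,\dots,x_t)=\sum_{G\in\mathcal F}\ \prod_{j=1}^t x_j^{e_j(G)}.$$
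Fix $j$, and group the terms according to the arcs that are not between $A$ and $B_j$. Each reversal between $A$ and $B_j$ changes the parity of $e_j$. By Lemma 7, every group therefore vanishes at $x_j=-1$.

It follows that $\prod_j(1+x_j)$ divides $Q$, so $(1+x)^t$ divides
$$Q(x,\dots,x)=\sum_{G\in\mathcal F}x^{e(G)}.$$
This polynomial is nonzero because $F\in\mathcal F$. Its largest and smallest exponents must differ by at least $t=181$, contradicting step 2.

*4) Enumeration.* A maximal family of disjoint cyclic triangles in a counted motif covers at most $3\cdot721=2163$ vertices, and the remaining vertices form a simplex. Hence at most $2^{2163k}$ isomorphism types on $k$ vertices are counted.

Conversely, by Theorem 1(a), every motif consisting of a simplex and one more vertex is counted. There are $2^{k-1}$ choices for the type of that vertex, and each isomorphism class arises from at most $k$ of them. This gives at least $2^{k-1}/k$ counted motifs. ∎

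### F. Proof of Theorem 3

Use the third row of Table I, orient the unspecified arcs of $G$ arbitrarily, and erase the labels. In $H$, the three vertices $a_i$ have degree 6 and the other nine have degree 2. Each tournament therefore has $3\cdot3^5+9\cdot3=756$ vertices. By Lemma 5, no Dir-SNN distinguishes them.

The number $h(T)$ counts the homomorphisms from the digraph $H$ to $T$: choose the images of $a_0,a_1,a_2$, and then three common out-neighbors of each pair, with repetition allowed. As is usual for CFI graphs (see [17]), we sort the homomorphisms into $T_\varepsilon$ by the map $\pi:V\to V$ that records the fiber of each image.

If $\pi$ has a proper image $Y$, its contributions agree, because $T_0[Y]\cong T_1[Y]$ by a fiber-preserving isomorphism.

If $\pi$ is a bijection, the homomorphisms are the transversals satisfying one direction condition for each pair $\{\pi(u),\pi(v)\}$ with $uv\in H$. Suppose some arc $e\in H$ is not among these pairs. The conditions are then independent of whether $e$ belongs to the defect, and Lemma 6 shows that the contributions agree.

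Otherwise $\pi$ is an automorphism of the underlying graph of $H$. It preserves degrees, so it preserves $\{a_0,a_1,a_2\}$ and hence all directions in $H$. The conditions then say that the defect is empty. By Lemma 6, the contributions differ by $3^{18-12+1}=3^7$. Summing over $\pi$ gives
$$h(T_0)-h(T_1)=3^7\,|\mathrm{Aut}(H)|>0.\qquad\blacksquare$$
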